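# Tail-behavior of scale equivariant one-step versions and the best distribution-free tail bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** A one-step version with a bounded step keeps the finite-sample tail behavior of its initial estimator, but it is not scale equivariant. For a monotone, odd, scale equivariant initial estimator of location, we find all scale equivariant estimators whose tail behavior is at least as good under every symmetric error distribution with a shift-insensitive logarithmic tail. If the initial estimator is a functional of the empirical distribution, there are two cases. An $L_q$-estimator, such as the mean or the median, admits no correction, except within the median interval. Any other initial estimator can be corrected to agree with a given consistent scale equivariant estimator with probability tending to one. The agreement holds for positive symmetric densities with rapidly varying tails, and for arbitrary tails if the initial estimator resists one outlier. For scale equivariant estimators we also find the exact asymptotic trade-off between normal efficiency and the tail behavior of the median. Finally, we compute for every fixed design of full rank the best tail bound that a regression equivariant estimator can guarantee over the same class of distributions.

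**Résumé :** Pour un estimateur initial de position monotone, impair et équivariant par changement d'échelle, nous déterminons les corrections équivariantes qui ne dégradent son comportement de queue sous aucune loi symétrique dont la queue logarithmique est insensible aux translations. Parmi les fonctionnelles de ce type, les estimateurs $L_q$ sont les seuls qui n'admettent pas de correction, sinon dans l'intervalle médian. Nous calculons aussi la meilleure borne de queue sur cette classe de lois dans le modèle linéaire à plan fixe.

**Keywords:** balanced resampling, equivariant estimator, one-step version, tail-behavior

**Mots-clés :** rééchantillonnage équilibré, estimateur équivariant, estimateur à un pas, comportement des queues

**AMS 2000 subject classifications:** 62F35, 62F10, 62J05

## 1. Introduction

Let the observations follow the linear model

$$Y_i=\mathbf x_i^\top\beta+U_i,\qquad i=1,\dots,n,\tag{1.1}$$

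where the fixed matrix $\mathbf X$ with rows $\mathbf x_i^\top$ has full rank $p$, and the errors are independent with distribution function $F$. Put $\Lambda(x)=-\ln(1-F(x))$. We denote by $\mathcal F$ the class of continuous symmetric $F$ such that $0<F<1$ and

$$\lim_{a\to\infty}\Lambda(a+c)/\Lambda(a)=1\quad\text{for every }c>0.\tag{1.2}$$

All estimators are Borel measurable and equivariant: $\mathbf T(\mathbf y+\mathbf{Xb})=\mathbf T(\mathbf y)+\mathbf b$. Their tail behavior is measured, following [8] and [7], by

$$B_F(\mathbf T,a)=\frac{-\ln P_{\mathbf 0}(\|\mathbf T\|_{\mathbf X}>a)}{\Lambda(a)},\qquad \|\mathbf b\|_{\mathbf X}=\max_i|\mathbf x_i^\top\mathbf b|,\tag{1.3}$$

with $n$ fixed and $a\to\infty$. The value which $\mathbf T$ guarantees over the whole class is

$$B_*(\mathbf T)=\inf_{F\in\mathcal F}\ \liminf_{a\to\infty}B_F(\mathbf T,a).$$

He et al. [7] bounded the tail behavior of monotone estimators of location from below by the breakdown point. Kušnier and Mizera [11] obtained related inequalities for scale equivariant estimators in terms of regular variation, and Zuo [17] treated multivariate location. Jurečková [9] made two further assertions for the whole class $\mathcal F$. The first is that a class of regression M-estimators satisfies $B_*\ge m_*$, where $m_*$ depends on the design and on the criterion function. The second concerns the one-step version of location, truncated as in [10]:

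$$T^{(1)}=\begin{cases}T^{(0)}+\hat\gamma_n^{-1}W_n&\text{if }|\hat\gamma_n^{-1}W_n|\le c,\\ T^{(0)}&\text{otherwise,}\end{cases}\tag{1.4}$$

where $\hat\gamma_n^{-1}W_n$ is a Newton-Raphson step. This version has the tail behavior of $T^{(0)}$, while its asymptotic behavior is that of another estimator. The examples in [9] start with the median and with the mean.

We shall determine how far these assertions can be taken. Section 2 gives the maximum of $B_*$ over all equivariant estimators, for every design. It is zero unless the convex hull of the points $\pm\mathbf x_i$ has exactly $2p$ vertices. In particular, there are ordinary designs for which no equivariant estimator attains the bound $m_*$.

Section 3 contains the main results. The constant $c$ in (1.4) depends on the unit of measurement, so we ask whether a *scale equivariant* correction can preserve the tail behavior. For a monotone, odd, scale equivariant $T^{(0)}$, the permissible values form an interval determined by balanced resampling (Theorem 3.1). If $T^{(0)}$ is a statistical functional, then the $L_q$-estimators are the only ones for which this interval leaves no room for a correction (Theorem 3.2). Thus the construction of [9] has no scale equivariant counterpart for either of its two examples, but it has one for the trimmed mean and for the Hodges-Lehmann estimator. Theorem 3.3 shows how much of the tail behavior of the median must be given up for a given efficiency. We have not found these results in the literature.

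Several tools are borrowed. The geometry in Section 2 is that of Nachbin's intersection property of balls [13]. Balanced resampling comes from [4], and Lemma 3.1 is a duality of the Bondareva-Shapley type [14]. The last step of Lemma 3.2 parallels the characterizations of functionals with convex level sets in [16] and [1]. Theorem 3.3 combines the argument of Hájek's convolution theorem [3] with the limited translation idea of [5].

## 2. Distribution-free tail behavior of equivariant estimators

We first construct error distributions whose logarithmic density has prescribed shapes on a sequence of distant intervals.

**Lemma 2.1.** *For $k=1,2,\dots$, let $v_k$ be a positive nondecreasing function, constant on $(-\infty,-M_k]$ and on $[M_k,\infty)$, where $M_k\ge1$. Let $\ln v_k$ have a Lipschitz constant $\ell_k\to0$, and let $A_k$ be arbitrary numbers. Then there exist $a_k\ge kM_k$, $L_k\ge\max(k,A_k)$ and $F\in\mathcal F$ with density $Ce^{-V(|x|)}$, such that $V$ is continuous and nondecreasing, $V(x)\ge x^2/2$, $\Lambda(a)\sim V(a)$ as $a\to\infty$, and*

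$$V(x)=L_kv_k(x-a_k)\quad\text{for }a_k-M_k\le x\le3a_k.\tag{2.1}$$

**Proof.** Start with $V(x)=x^2/2$ on $[0,b_0]$, where $b_0\ge2$. Before the $k$-th step, $V$ is defined on $[0,b]$ with $b\ge2k$. For a large $a$, put

$$V(x)=V(b)e^{(x-b)/k}\ \text{ on }[b,a-M_k],\qquad V(x)=Lv_k(x-a)\ \text{ on }[a-M_k,3a],$$

with $L$ determined by continuity. The inequality $V(x)\ge x^2/2$ persists on the first interval, because $2/x\le1/k$ there. Both $L$ and $V(a-M_k)$ grow exponentially in $a$. Hence we can fix $a=a_k\ge\max(kM_k,k+1)$ so that $L=L_k\ge\max(k,A_k)$ and $V(a_k-M_k)\ge(3a_k)^2/2$.

On the part added in the $k$-th step, $\ln V$ has the Lipschitz constant $\max(1/k,\ell_k)$. Thus $V(a+c)/V(a)\to1$. For $0<\varepsilon<1$,

$$Ce^{-V(a+1)}\le1-F(a)\le Ce^{-(1-\varepsilon)V(a)}\int_0^\infty e^{-\varepsilon x^2/2}\,dx.$$

This gives $\Lambda\sim V$ and (1.2). □

By the monotonicity of $V$, (2.1) implies

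$$V(x)\le L_kv_k(x-a_k),\qquad 0\le x\le3a_k,\tag{2.2}$$

$$V(|x|)\ge L_k\,[v_k(x-a_k)-v_k(-\infty)],\qquad x\in\mathbb R.\tag{2.3}$$

Let $\mathcal H$ be the countable set of positive, nondecreasing, continuous piecewise linear functions which are constant near $\pm\infty$ and are specified by finitely many rational knots and values. Let the sequence $h_1,h_2,\dots$ contain every member of $\mathcal H$ infinitely often. Apply Lemma 2.1 to $v_k(x)=h_k(x/s_k)$, with $s_k\ge1$ so large that $\ell_k\le1/k$, and with $M_k\ge s_k$. Then $a_k/s_k\to\infty$.

We denote the resulting distribution by $F^*$. It does not depend on $n$, on the design or on the estimator. The words "along $h$" will mean that $k\to\infty$ through the indices with $h_k=h$.

**Remark 2.1.** The distribution $F^*$ is unimodal, and for large $b_0$ it is as close to the normal in total variation as we wish. The introduction of [9] also assumes a non-vanishing characteristic function. This can be arranged: only the logarithmic order of the density in Lemma 2.1 is used below, so it may be replaced by the density proportional to $1-F(|x|)$. The Fourier transform of the latter is a positive multiple of $t^{-1}\int_0^\infty F'(x)\sin tx\,dx>0$.

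Let $\pm\mathbf z_1,\dots,\pm\mathbf z_\nu$ be the vertices of the convex hull of $\pm\mathbf x_1,\dots,\pm\mathbf x_n$; necessarily $\nu\ge p$. Let $n_j$ be the number of indices $i$ with $\mathbf x_i=\pm\mathbf z_j$, and define

$$\mu(\mathbf X)=\begin{cases}\min_j\lceil n_j/2\rceil&\text{if }\nu=p,\\0&\text{if }\nu>p.\end{cases}\tag{2.4}$$

**Theorem 2.1.** *In model (1.1), the maximum of $B_*(\mathbf T)$ over all equivariant estimators equals $\mu(\mathbf X)$. More precisely:*

*(i) Every equivariant $\mathbf T$ satisfies $\liminf_{a\to\infty}B_{F^*}(\mathbf T,a)\le\mu(\mathbf X)$.*

*(ii) If $\nu=p$, the estimator which fits the medians of the observations at the vertices has $B_*=\mu(\mathbf X)$.*

*(iii) If $\nu>p$, there is $\kappa=\kappa(\mathbf X)<1$ such that, under the density proportional to $e^{-|x|^r}$, $r>0$, every equivariant $\mathbf T$ satisfies $\limsup_{a\to\infty}B_F(\mathbf T,a)\le n\kappa^r$.*

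**Proof.** Suppose that $\beta_1,\dots,\beta_N$ satisfy $\max_l\|\mathbf b-\beta_l\|_{\mathbf X}>a$ for all $\mathbf b$. If $F$ has density $f$ and $Q\subset\mathbb R^n$ is a unit cube, then equivariance gives

$$N\,P_{\mathbf 0}(\|\mathbf T\|_{\mathbf X}>a)=\sum_lP_{\beta_l}(\|\mathbf T-\beta_l\|_{\mathbf X}>a)\ge\inf_{\mathbf y\in Q}\min_l\prod_if(y_i-\mathbf x_i^\top\beta_l).\tag{2.5}$$

If $\nu>p$, choose the signs of the $\mathbf z_j$ so that $\sum\lambda_j\mathbf z_j=\mathbf 0$ with $\lambda_j\ge0$, not all zero. In either case the vertices are exposed, so there are vectors $\mathbf u_j$ and $\tau\in[0,1)$ with

$$\mathbf z_j^\top\mathbf u_j=1,\qquad|\mathbf x_i^\top\mathbf u_j|\le\tau\quad\text{whenever }\mathbf x_i\ne\pm\mathbf z_j.$$

Put $\kappa=(1+\tau)/2$. For rational $\varepsilon\in(0,1)$, let $h^\varepsilon\in\mathcal H$ equal $\varepsilon$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Under $F^*$ and along $h^\varepsilon$, we have $\Lambda(a_k)\sim L_k$ and eventually

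$$V(\kappa a_k+2)\le\varepsilon L_k,\qquad V(3a_k)=L_k.\tag{2.6}$$

Let $\nu>p$, and take $\beta_j=(a+1)\mathbf u_j$, $j=1,\dots,\nu$. Every $\mathbf b$ has $\mathbf z_j^\top\mathbf b\le0$ for some $j$, and then $\|\mathbf b-\beta_j\|_{\mathbf X}\ge a+1$. For a fixed $i$, at most one of the numbers $|\mathbf x_i^\top\mathbf u_j|$ exceeds $\tau$, and none exceeds 1. Thus the numbers $\mathbf x_i^\top\beta_j$ lie in an interval of length $2\kappa(a+1)$. Center $Q$ at the midpoints of these intervals. For a symmetric unimodal $f$, (2.5) yields

$$\nu\,P_{\mathbf 0}(\|\mathbf T\|_{\mathbf X}>a)\ge f(\kappa a+2)^n.$$

This proves (iii). With (2.6) it gives $\liminf B_{F^*}\le n\varepsilon$, which proves (i) in this case.

Let $\nu=p$. Choose $j$ with the smallest $n_j$, and take $\beta_\pm=\pm(a+1)\mathbf u_j$. Split the $n_j$ indices with $\mathbf x_i=\pm\mathbf z_j$ into two groups of size at most $\mu(\mathbf X)$. Center $Q$ at $\mathbf x_i^\top\beta_+$ on the first group, at $\mathbf x_i^\top\beta_-$ on the second, and at 0 elsewhere. For $a\ge3$ and either parameter value, at most $\mu(\mathbf X)$ absolute residuals exceed $\kappa a+2$, and none exceeds $3a$. By (2.5) and (2.6), $\liminf B_{F^*}\le\mu(\mathbf X)+n\varepsilon$. This completes (i).

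For (ii), the $\mathbf z_j$ form a basis. Define $\mathbf T$ by

$$\mathbf z_j^\top\mathbf T=\operatorname{med}\{\sigma_iY_i:\ \mathbf x_i=\sigma_i\mathbf z_j,\ \sigma_i=\pm1\},\qquad j=1,\dots,p.$$

It is equivariant, and $\|\mathbf T\|_{\mathbf X}=\max_j|\mathbf z_j^\top\mathbf T|$. Under $\beta=\mathbf 0$, the event $\|\mathbf T\|_{\mathbf X}>a$ requires at least $\mu(\mathbf X)$ of the $|U_i|$ to exceed $a$. Its probability is therefore $O\big((1-F(a))^{\mu(\mathbf X)}\big)$. □

**Remark 2.2.** For a straight line with distinct abscissae, $\mu(\mathbf X)=1$. For a polynomial of degree $d\ge2$ with more than $d+1$ distinct abscissae, every design point is a vertex, and $\mu(\mathbf X)=0$.

For the $L_1$-estimator, the number $m_*$ of [9] is the least number of terms which can make up one half of $\sum_i|\mathbf x_i^\top\mathbf b|$, $\mathbf b\neq\mathbf 0$. For a line with equally spaced abscissae this sum is at least $n\|\mathbf b\|_{\mathbf X}/4$, so $m_*\ge n/8$. Hence for $n\ge9$ the bound of [9, Theorem 2.2] fails under $F^*$, and it would fail for any other equivariant estimator. The last step of its proof replaces $\Lambda(K'a)$ by $\Lambda(a)$ for a constant $K'$. This is justified for algebraic tails, but not by (1.2).

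## 3. Scale equivariant one-step versions

From now on we consider the location model $Y_i=\theta+U_i$. We call $T$ *scale equivariant* if $T(s\mathbf y+t)=sT(\mathbf y)+t$ for $s>0$ and $t\in\mathbb R$. The initial estimator will satisfy the following condition:

**(M)** $T^{(0)}$ is scale equivariant, odd, invariant under permutations, and nondecreasing in each observation.

Then $T^{(0)}$ lies between the sample extremes, and $|T^{(0)}(\mathbf y)-T^{(0)}(\mathbf y')|\le\max_i|y_i-y_i'|$. We say that $T$ *inherits the tail behavior* of $T^{(0)}$ if

$$\liminf_{a\to\infty}\,[B_F(T,a)-B_F(T^{(0)},a)]\ge0\quad\text{for every }F\in\mathcal F.\tag{3.1}$$

The version (1.4) has this property; see Remark 3.1.

A map $\pi$ of $\{1,\dots,n\}$ into itself defines the resample $\mathbf y_\pi=(y_{\pi(1)},\dots,y_{\pi(n)})$. Let $N_i(\pi)$ be the number of $l$ with $\pi(l)=i$. A probability distribution $\Pi$ on these maps is *balanced* if $E_\Pi N_i=1$ for all $i$. Define

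$$T^+(\mathbf y)=\max_{\Pi\text{ balanced}}\ \min_{\pi\in\operatorname{supp}\Pi}T^{(0)}(\mathbf y_\pi),\qquad T^-(\mathbf y)=-T^+(-\mathbf y).\tag{3.2}$$

Thus $T^+$ is the highest level which the initial estimator can reach on all members of a balanced family of resamples. There are finitely many possible supports, so $T^\pm$ are continuous and scale equivariant. The identity map shows that $T^-\le T^{(0)}\le T^+$.

**Theorem 3.1.** *Let $n$ be fixed and let $T^{(0)}$ satisfy (M). A scale equivariant $T$ inherits the tail behavior of $T^{(0)}$ if and only if*

$$T^-\le T\le T^+\quad\text{almost everywhere.}\tag{3.3}$$

*If (3.3) fails, then (3.1) fails for $F=F^*$.*

The proof uses a dual description of $T^+$. For a bounded function $g$, put

$$J(g)=\inf\Big\{\sum_{i=1}^ng(z_i):\ \mathbf z\in\mathbb R^n,\ T^{(0)}(\mathbf z)\ge0\Big\}.$$

**Lemma 3.1.** *Under (M), if $T^+(\mathbf y)<0$, then $\sum_ih(y_i)<J(h)$ for some $h\in\mathcal H$.*

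**Proof.** Assume $y_1\le\dots\le y_n$, and choose $\delta>0$ so that $\mathbf y'=\mathbf y+\delta$ still has $T^+(\mathbf y')<0$. Let $\mathcal W$ be the set of count vectors $\mathbf N(\pi)$ with $T^{(0)}(\mathbf y'_\pi)\ge0$. Let $\mathcal C$ be the convex cone generated by the differences $\mathbf e_{i+1}-\mathbf e_i$ of the unit vectors.

We claim that $\mathbf 1=(1,\dots,1)\notin\operatorname{conv}\mathcal W+\mathcal C$. Otherwise there is a random $\pi$ with $T^{(0)}(\mathbf y'_\pi)\ge0$ such that the distribution $E\mathbf N/n$ on $\{1,\dots,n\}$ is stochastically smaller than the uniform one. Some Markov kernel which never decreases the index then transforms $E\mathbf N/n$ into the uniform distribution. Apply it to every $\pi(l)$. The result is balanced, and by monotonicity all its resamples have $T^{(0)}\ge0$. This contradicts $T^+(\mathbf y')<0$.

Separating $\mathbf 1$ from this polyhedron, we obtain $w_1\le\dots\le w_n$ with

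$$\sum_iw_i<\sum_iw_iN_i\quad\text{for all }\mathbf N\in\mathcal W.$$

If $\mathcal W$ is empty, take $w_i=0$. For $x\le y_n'$, let $g(x)=w_i$, where $i$ is the first index with $y_i'\ge x$. For $x>y_n'$, let $g(x)=w^*$, where $w^*\ge w_n$ and $w^*+(n-1)w_1>\sum w_i$.

Consider $\mathbf z$ with $T^{(0)}(\mathbf z)\ge0$. If some $z_l>y_n'$, then $\sum g(z_l)\ge w^*+(n-1)w_1$. Otherwise round every $z_l$ up to the first $y_i'\ge z_l$. This does not change $\sum g(z_l)$, and it produces a resample with count vector in $\mathcal W$. Since $\mathcal W$ is finite,

$$J(g)>\sum w_i\ge\sum g(y_i').$$

The continuous function $\bar g(x)=\delta^{-1}\int_x^{x+\delta}g$ satisfies $\bar g\ge g$ and $\bar g(y_i)\le g(y_i')$. Hence $J(\bar g)>\sum\bar g(y_i)$. This strict inequality survives the addition of a constant and a small uniform perturbation, so $\bar g$ can be replaced by a member of $\mathcal H$. □

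**Proof of Theorem 3.1.** *Sufficiency.* For $F\in\mathcal F$ and $a>0$, put

$$J_a=\inf\Big\{\sum\Lambda(z_i):\ T^{(0)}(\mathbf z)>a\Big\}\le n\Lambda(a).$$

If $T^{(0)}(\mathbf z)>a$, then $T^{(0)}(\mathbf Y)>a$ on the event that $Y_i\ge z_i$ for all $i$. This event has probability $\exp\{-\sum\Lambda(z_i)\}$.

If $T^+(\mathbf Y)>a$, then $\sum_l\Lambda(Y_{\pi(l)})\ge J_a$ on the support of a balanced $\Pi$. Averaging over $\Pi$ gives $\sum\Lambda(Y_i)\ge J_a$. The $\Lambda(Y_i)$ are independent standard exponential variables under $\theta=0$. Therefore

$$e^{-J_a}\le P_0(T^{(0)}>a)\le P_0(T^+>a)\le e^{-J_a}\sum_{j=0}^{n-1}\frac{J_a^j}{j!}.\tag{3.4}$$

By symmetry, $P_0(|T^{(0)}|>a)=2P_0(T^{(0)}>a)$, and (3.3) gives $P_0(|T|>a)\le2P_0(T^+>a)$. Thus

$$B_F(T,a)\ge B_F(T^{(0)},a)-O\big(\ln\Lambda(a)/\Lambda(a)\big).$$

*Necessity.* Replacing $T(\mathbf y)$ by $-T(-\mathbf y)$ if needed, assume that $T>T^+$ on a set of positive Lebesgue measure. Then $\{T^+<t<T\}$ has positive measure for some rational $t$, and by translation also for $t=0$. As $\mathcal H$ is countable, Lemma 3.1 provides $h\in\mathcal H$, $\delta>0$ and a bounded set $E$ of measure $|E|>0$ such that

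$$T(\mathbf y)>0,\qquad\sum h(y_i)\le J(h)-\delta\qquad\text{for }\mathbf y\in E.$$

Subtracting a rational constant from $h$, we may assume $0<nh(-\infty)\le\delta/2$.

Take $F=F^*$ and proceed along $h$. Eventually $a_k+s_kE\subset[0,3a_k]^n$, and (2.2) gives

$$P_0(T>a_k)\ge P_0(\mathbf Y\in a_k+s_kE)\ge C^n|E|\,e^{-L_k(J(h)-\delta)}.$$

On the other hand, by (2.3), the event $T^{(0)}>a_k$ implies $\sum V(|Y_i|)\ge L_k(J(h)-\delta/2)$. Since $Ee^{(1-\varepsilon)V(|Y_1|)}<\infty$ for every $\varepsilon\in(0,1)$, Markov's inequality and symmetry yield

$$-\ln P_0(|T^{(0)}|>a_k)\ge L_k\big(J(h)-\delta/2-o(1)\big).$$

Finally, $\Lambda(a_k)\sim L_kh(0)$. Hence the lower limit in (3.1) is at most $-\delta/(2h(0))<0$. □

**Remark 3.1.** By (1.2), for every $\varepsilon>0$ there is $C_\varepsilon$ with $\Lambda(x+c)\le(1+\varepsilon)\Lambda(x)+C_\varepsilon$ on $\mathbb R$. Hence $J_a-J_{a-c}=o(\Lambda(a))$. By (3.4), every estimator within a bounded distance of $T^{(0)}$ satisfies (3.1). This includes the $k$-step versions of [9].

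### 3.1. Initial estimators which admit a correction

Let $T_n$ be any scale equivariant estimator. It may be, for instance, a studentized M-estimator or its untruncated one-step version [2]. Theorem 3.1 suggests replacing (1.4) by

$$\tilde T_n=\begin{cases}T_n&\text{if }T^-\le T_n\le T^+,\\T^{(0)}&\text{otherwise.}\end{cases}\tag{3.5}$$

This estimator is scale equivariant and inherits the tail behavior of $T^{(0)}$ for every $n$. We do not consider the cost of computing $T^\pm$. It remains to see whether the correction is ever accepted.

To connect different sample sizes, assume that $T^{(0)}$ is a *functional*: it is defined on all finite samples and depends only on the empirical distribution. Under (M) it is then monotone in the stochastic order, as we see by replicating two samples to a common size.

We call $T^{(0)}$ an *$L_q$-estimator*, $1\le q<\infty$, if on every sample it minimizes $\sum|y_i-t|^q$ over $t$. The $L_\infty$-estimator is the midrange. We shall need one of the following conditions:

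**(A)** $\lim_{x\to\infty}(1-F(\lambda x))/(1-F(x))=0$ for every $\lambda>1$.

**(B)** $T^{(0)}(0,\dots,0,1)=0$ for some sample size.

Condition (A) holds for the normal, logistic and Laplace distributions. Condition (B) says that, at some sample size, one outlier cannot carry the estimator away.

**Theorem 3.2.** *Let $T^{(0)}$ be a functional satisfying (M).*

*(i) Suppose that $T^{(0)}$ is an $L_q$-estimator, $1\le q\le\infty$, and that a scale equivariant $T$ inherits its tail behavior at sample size $n$. If $q>1$ or $n$ is odd, then $T=T^{(0)}$ almost everywhere. In the remaining case, $T$ lies between the two middle observations almost everywhere.*

*(ii) Suppose that $T^{(0)}$ is not an $L_q$-estimator for any $q\in[1,\infty]$. Let $F$ have a positive symmetric density, and let (A) or (B) hold. Then, for every sequence of scale equivariant estimators $T_n$ which is consistent under $F$,*

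$$\lim_{n\to\infty}P_\theta(\tilde T_n=T_n)=1.$$

The main step is to show that a typical large sample can leave no room for a correction only if $T^{(0)}$ is an $L_q$-estimator.

**Lemma 3.2.** *Let $T^{(0)}$ be a functional satisfying (M), and let $F$ have a positive symmetric density. Suppose that there are samples of sizes $n_k\to\infty$ with $T^+<0$, whose empirical distribution functions $G_k$ converge to $F$. Assume either (B), or that for every $\lambda>1$ and $\varepsilon>0$ there is $R>0$ with*

$$G_k(-\lambda x)\le\varepsilon\,(1-G_k(x))\quad\text{for all }x\ge R\text{ and all }k.\tag{3.6}$$

*Then $T^{(0)}$ is an $L_q$-estimator for some $q\in[1,\infty]$.*

**Proof.** We may assume that $T^{(0)}$ is not the midrange.

*Step 1: separating functions.* Apply Lemma 3.1 to the $k$-th sample, subtract $J(h)/n_k$ from $h$, and multiply by a positive constant. We obtain bounded continuous nondecreasing functions $g_k$ whose positive and negative parts satisfy

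$$\int g_k^+\,dG_k<\int g_k^-\,dG_k=1,\tag{3.7}$$

and such that $\sum g_k(z_i)\ge0$ whenever $\mathbf z\in\mathbb R^{n_k}$ and $T^{(0)}(\mathbf z)\ge0$. In particular, $g_k(0)\ge0$.

Now let $\mathbf z\in\mathbb R^r$ with $r\le n_k$ and $T^{(0)}(\mathbf z)\ge0$. Take $\lfloor n_k/r\rfloor$ copies of $\mathbf z$, and complete them to size $n_k$ by copies of $\max z_i$, which is nonnegative. This sample is stochastically larger than $\mathbf z$. Hence

$$\sum_{i=1}^rg_k(z_i)+\frac r{\lfloor n_k/r\rfloor}\,g_k(\max z_i)\ge0.\tag{3.8}$$

For some size $r$ we have $T^{(0)}(1,\dots,1,-1)>0$. Otherwise monotonicity and oddness would give $T^{(0)}=0$ on every sample with extremes $\pm1$, and $T^{(0)}$ would be the midrange. By continuity, $T^{(0)}(1,\dots,1,-\lambda)\ge0$ for some $\lambda>1$. Under (B) we can choose $r$ so that this holds for all $\lambda>1$. By (3.8), after discarding finitely many $k$,

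$$g_k^-(-\lambda x)\le r\,g_k(x)\quad\text{for all }x\ge0.\tag{3.9}$$

*Step 2: passage to the limit.* By (3.7), $g_k(x)(1-G_k(x))\le1$ for $x\ge0$. Together with (3.9), this bounds the sequence $g_k(x)$ for every real $x$. By Helly's theorem, we may assume that $g_k$ converges everywhere to a finite nondecreasing $g$. From (3.8), for samples of any size,

$$T^{(0)}(\mathbf z)\ge0\ \Longrightarrow\ \sum g(z_i)\ge0.\tag{3.10}$$

Take random variables $\xi_k\sim G_k$ and $\xi\sim F$ with $\xi_k\to\xi$ almost surely. As $g$ is almost surely continuous at $\xi$, monotonicity gives $g_k(\xi_k)\to g(\xi)$ almost surely.

The variables $g_k^-(\xi_k)$ are uniformly integrable. Under (B) they are bounded by $r\sup_kg_k(1)$. Under (3.6) they are uniformly bounded on $\{\xi_k\ge-\lambda R\}$, and

$$\int_{x<-\lambda R}g_k^-\,dG_k\le r\int_{x<-\lambda R}g_k(-x/\lambda)\,dG_k(x)\le r\varepsilon\int_{x>R}g_k\,dG_k\le r\varepsilon.$$

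The middle inequality follows by applying (3.6) to the upper level sets of the nondecreasing function $g_k(x)1\{x>R\}$.

Thus $Eg^-(\xi)=1$, while $Eg^+(\xi)\le1$ by Fatou's lemma. By the symmetry of $F$, $E[g(\xi)+g(-\xi)]\le0$. But (3.10) with $\mathbf z=(x,-x)$ gives $g(x)+g(-x)\ge0$. As the density is positive, $g(x)+g(-x)=0$ almost everywhere. Consequently

$$\psi(x)=\tfrac12\,[g(x+)+g(x-)]$$

is odd, nondecreasing and not identically zero.

If $T^{(0)}(\mathbf z)>0$, we can apply (3.10) to $s\mathbf z-\delta$ with a small $\delta>0$. Using also oddness, we get for every $s>0$

$$T^{(0)}(\mathbf z)>0\Rightarrow\sum\psi(sz_i)\ge0,\qquad T^{(0)}(\mathbf z)<0\Rightarrow\sum\psi(sz_i)\le0.\tag{3.11}$$

*Step 3: identification of $\psi$.* Let $x,y,s,s'>0$, and let $\mathbf z$ consist of $j$ copies of $x$ and $l$ copies of $-y$. If $j\psi(sx)>l\psi(sy)$, then $T^{(0)}(\mathbf z)\ge0$ by (3.11). Apply (3.11) to $\mathbf z+\delta$ and $s'$, and let $\delta\downarrow0$. This shows that

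$$j\psi(sx)>l\psi(sy)\ \Longrightarrow\ j\psi(s'x+)\ge l\psi(s'y-).\tag{3.12}$$

For a given $x$, take $s'=l=1$, take $s$ and $y$ so large that $\psi(sx)>0$ and $\psi(y-)>0$, and then take $j$ large. We get $\psi(x+)>0$. Hence $\psi>0$ on $(0,\infty)$.

Now (3.12) with $y=1$ gives

$$\frac{\psi(sx)}{\psi(s)}\le\frac{\psi(s'x+)}{\psi(s'-)}\quad\text{for all }s,s'>0.$$

Since $\psi$ has at most countably many jumps, the ratio $\psi(sx)/\psi(s)$ has a single value $\varphi(x)$ for all $s$ outside a countable set depending on $x$. It follows that $\varphi(xx')=\varphi(x)\varphi(x')$, and that $\varphi\ge1$ on $[1,\infty)$. Therefore $\varphi(x)=x^{q-1}$ for some $1\le q<\infty$.

Given a sample $\mathbf z$ and $t\in\mathbb R$, choose $s$ outside the exceptional sets of the nonzero $|z_i-t|$. Then

$$\sum\psi(s(z_i-t))=\psi(s)\sum_{z_i\ne t}|z_i-t|^{q-1}\operatorname{sign}(z_i-t).$$

The right side is positive for $t$ to the left of the set of minimizers of $\sum|z_i-t|^q$, and negative for $t$ to the right of it. By (3.11), $T^{(0)}(\mathbf z)\ge t$ in the first case and $T^{(0)}(\mathbf z)\le t$ in the second. Hence $T^{(0)}(\mathbf z)$ is a minimizer. □

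**Proof of Theorem 3.2.** (i) For $1<q<\infty$, the inequality $T^{(0)}(\mathbf z)\ge t$ is equivalent to $\sum|z_i-t|^{q-1}\operatorname{sign}(z_i-t)\ge0$. Averaging over a balanced $\Pi$ gives $T^+=T^{(0)}$. For $q=\infty$, some resample in the support of $\Pi$ contains the smallest observation, and its midrange does not exceed that of the sample. Again $T^+=T^{(0)}$. In both cases $T^-=T^{(0)}$ by oddness.

For $q=1$, $T^{(0)}(\mathbf z)\ge t$ implies that at least $n/2$ of the $z_i$ are $\ge t$. By averaging, at least $n/2$ observations are $\ge T^+$, and likewise at least $n/2$ are $\le T^-$. Hence $[T^-,T^+]$ is contained in the median interval. In all cases the assertion follows from Theorem 3.1.

(ii) Let $\theta=0$, write $\bar F=1-F$, and let $F_n$ be the empirical distribution function. Denote by $\Omega_{n,M}$ the event that $\sup|F_n-F|\le n^{-1/4}$ and

$$F_n(-x)\le M\bar F(x)\ \text{ for all }x,\qquad1-F_n(x)\ge\bar F(x)/M\ \text{ whenever }\bar F(x)>M/n.$$

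The linear bounds for the uniform empirical distribution function [15, Chapter 10] state that it is at most $Mt$ for all $t$, and at least $t/M$ from the smallest observation on, with probability tending to 1 as $M\to\infty$, uniformly in $n$. The smallest uniform observation exceeds $M/n$ with probability at most $e^{-M}$, and $\sup|F_n-F|=O_p(n^{-1/2})$. Hence

$$\lim_{M\to\infty}\liminf_{n\to\infty}P_0(\Omega_{n,M})=1.\tag{3.13}$$

We claim that for every $M$ there is $\eta>0$ such that $T^+\ge\eta$ on $\Omega_{n,M}$ for all large $n$. Otherwise there are $n_k\to\infty$ and samples in $\Omega_{n_k,M}$ with $T^+<1/k$. Subtract $1/k$ from the $k$-th sample. The new samples have $T^+<0$, and their empirical distribution functions $G_k$ converge to $F$.

Under (A) they also satisfy (3.6). Indeed, for $\lambda>1$ and $0<\varepsilon<1$, choose $R$ such that $\bar F(\lambda x-1)\le\varepsilon M^{-2}\bar F(x+1)$ for $x\ge R$. If $x\ge R$ and $G_k(-\lambda x)>0$, then

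$$1/n_k\le G_k(-\lambda x)\le M\bar F(\lambda x-1)\le\varepsilon\bar F(x+1)/M.$$

Thus $\bar F(x+1)>M/n_k$, and so $\bar F(x+1)/M\le1-G_k(x)$. Under either (A) or (B), Lemma 3.2 now contradicts the assumption on $T^{(0)}$. This proves the claim.

The claim, (3.13) and the consistency of $T_n$ give $P_0(T_n\le T^+)\to1$. By symmetry, $P_0(T_n\ge T^-)\to1$. □

### 3.2. Tail behavior and efficiency of versions of the median

A scale equivariant correction of the median must lose some of its tail behavior. To measure the loss, we express $B_*$ by the order statistics $Y_{n:1}\le\dots\le Y_{n:n}$. The converse part of the next lemma is the familiar counting argument of [8].

**Lemma 3.3.** *Let $T$ be translation equivariant and let $m\in\{1,\dots,n\}$. If $B_*(T)>m-1$, then for some finite $c\ge0$*

$$Y_{n:m}-c\le T\le Y_{n:n-m+1}+c\quad\text{almost everywhere,}\tag{3.14}$$

*with $c=0$ if $T$ is scale equivariant. Conversely, (3.14) implies $B_*(T)\ge m$.*

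**Proof.** Suppose that $T-Y_{n:n-m+1}$ is not essentially bounded above. By translation, for every $k$ there is a set $E_k\subset[-M_k,M_k]^n$ of positive measure, with $M_k\ge k$, on which $T>0$ and $y_{n:n-m+1}<-k$. Apply Lemma 2.1 with $v_k(x)=h^\varepsilon(x/k)$ and $A_k=k\,\big|\ln|E_k|\big|$, where $h^\varepsilon$ is as in the proof of Theorem 2.1. Then

$$P_0(T>a_k)\ge C^n|E_k|\,e^{-L_k(m-1+n\varepsilon)},\qquad\Lambda(a_k)\sim L_k.$$

Thus $B_*(T)\le m-1+n\varepsilon$ for arbitrarily small $\varepsilon$, a contradiction. The lower bound is symmetric. If $T$ is scale equivariant, we may multiply $c$ by any positive factor, which gives $c=0$.

Conversely, under (3.14) the event $|T|>a$ requires $m$ of the $|Y_i|$ to exceed $a-c$, and (1.2) applies. □

**Theorem 3.3.** *Let $F$ have a symmetric absolutely continuous density $f$ with $f(0)>0$ and finite Fisher information $I$. Let $T_n$ be scale equivariant estimators with*

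$$B_*(T_n)\ge\frac n2-(d+o(1))\sqrt n,\qquad0\le d<\infty.\tag{3.15}$$

*Then $\sqrt n(T_n-\theta)$ is tight under $F$, and each of its limit distributions has variance at least*

$$\frac1I+E\Big(|Z|-\frac d{f(0)}\Big)_+^2,\qquad Z\sim N\Big(0,\ \frac1{4f(0)^2}-\frac1I\Big).\tag{3.16}$$

*For normal $F$, the bound is attained by the point of $[Y_{n:m},Y_{n:n-m+1}]$ nearest to the sample mean, where $m=\lfloor n/2-d\sqrt n\rfloor$. This estimator satisfies (3.15).*

**Proof.** Let $\theta=0$ and $u=d/f(0)$, and put

$$D_n=\frac1{2f(0)\sqrt n}\sum\operatorname{sign}Y_i,\qquad\Delta_n=-\frac1{\sqrt n}\sum\frac{f'(Y_i)}{f(Y_i)}.$$

The pair $(D_n,\Delta_n)$ converges in distribution to a centered normal pair $(D,\Delta)$ with variances $1/(4f(0)^2)$ and $I$ and covariance 1. Hence $Z=D-\Delta/I$ is independent of $\Delta$ and has the distribution in (3.16).

By Ghosh's form of the Bahadur representation [6], if $j_n=n/2+(t+o(1))\sqrt n$, then

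$$\sqrt n\,Y_{n:j_n}=D_n+t/f(0)+o_p(1).\tag{3.17}$$

Lemma 3.3 and (3.15) therefore give $|\sqrt nT_n-D_n|\le u+o_p(1)$, which proves tightness. Let $(S,D,\Delta)$ be a subsequential limit of $(\sqrt nT_n,D_n,\Delta_n)$. Then $|S-D|\le u$.

The log-likelihood ratio of $\theta=t/\sqrt n$ against $\theta=0$ is $t\Delta_n-t^2I/2+o_p(1)$. By Le Cam's third lemma, the limit law of $\sqrt nT_n$ under $\theta=t/\sqrt n$ is the law of $S$ weighted by $e^{t\Delta-t^2I/2}$; see [12, Chapter 12] for both facts. By equivariance it is also the law of $S+t$. Hence

$$E\big[Se^{t\Delta-t^2I/2}\big]=ES+t.$$

Differentiation at $t=0$, justified by $|S|\le|D|+u$, gives $E[S\Delta]=1$. Thus $W=S-\Delta/I$ is uncorrelated with $\Delta$, and $\operatorname{var}S=1/I+\operatorname{var}W$. Since $|W-Z|\le u$,

$$\operatorname{var}W\ge E(|Z-EW|-u)_+^2\ge E(|Z|-u)_+^2.$$

The last step holds because $w\mapsto E(|Z-w|-u)_+^2$ is even and convex.

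For normal $F$ we have $\sqrt n\,\bar Y_n=\Delta_n/I$. By (3.17), the estimator in the statement, multiplied by $\sqrt n$, converges in distribution to $\Delta/I+(|Z|-u)_+\operatorname{sign}Z$. The variance of this limit is (3.16). Condition (3.15) follows from Lemma 3.3. □

**Remark 3.2.** For the standard normal distribution, $\operatorname{var}Z=\pi/2-1$. The best efficiency is $2/\pi$ at $d=0$, and it reaches 95% at $d\approx0.37$.

**Corollary 3.1.** *(i) Let $n$ be odd. A translation equivariant $T$ has $B_*(T)\ge(n+1)/2$ if and only if its distance from the sample median is essentially bounded. Thus a bound on the step, as in (1.4), is necessary for keeping the tail behavior of the median on $\mathcal F$.*

*(ii) Let $d_n\ge0$. There exist scale equivariant estimators which have $B_*(T_n)\ge n/2-d_n$ and are asymptotically efficient under the normal distribution if and only if $d_n/\sqrt n\to\infty$.*

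*(iii) Let $T^{(0)}$ be the trimmed mean $(1-2\alpha)^{-1}\int_\alpha^{1-\alpha}F_n^{-1}(t)\,dt$, $0<\alpha<1/2$, or the Hodges-Lehmann median of the $n^2$ averages $(Y_i+Y_j)/2$. Then there are scale equivariant estimators which inherit the tail behavior of $T^{(0)}$ for every $n$ and are asymptotically efficient under the normal distribution.*

**Proof.** Part (i) is Lemma 3.3 with $m=(n+1)/2$.

In (ii), if $d_n/\sqrt n$ is bounded along a subsequence, then Theorem 3.3, applied along that subsequence, excludes efficiency. If $d_n/\sqrt n\to\infty$, take the point of $[Y_{n:m},Y_{n:n-m+1}]$ nearest to $\bar Y_n$, with $m=\max(1,\lceil n/2-d_n\rceil)$. It has $B_*\ge m$, and by (3.17) it equals $\bar Y_n$ with probability tending to one.

In (iii), both functionals satisfy (M) and (B), and (B) excludes the $L_q$-estimators with $q>1$. Both are positive on a sample of zeros and ones in which slightly fewer than half are ones, so neither is a median. Apply Theorem 3.2(ii) with $T_n=\bar Y_n$. □
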